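# Two-level hub survivable networks

Claude

*Autonomous unpublished manuscript*

**Keywords:** Approximation algorithms; Hierarchical network design; Survivable network design; Facility location; Set cover

## Abstract

In two-level hub network design, hubs are opened at a cost, and an edge between two hubs is discounted by a factor $\lambda$. With metric edge costs, hubs are known to make Steiner trees only a constant factor harder to approximate. We ask whether this remains true when the network must survive edge failures, so that a hub that is paid for once may carry many paths.

We show that it does, provided that parallel edges may be bought. For metric costs and arbitrary pairwise edge-connectivity requirements, or more generally any integer-valued proper function, we give a deterministic 8-approximation algorithm. Earlier techniques give a logarithmic factor. Under the same assumptions, we obtain ratio 8 when many networks share the hubs, ratio 10 when the hubs are chosen before $\lambda$ is known, and a constant ratio for any number of levels. In contrast, if part of the network is already built and $\lambda=0$, the problem is as hard to approximate as set cover, even for a single pair of terminals.

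## 1. Introduction

A logistics provider opens hubs because routes between hubs are cheap to operate. Fukunaga, Ravi, Rudenko and Tang [1] modeled this trade-off by the *hub Steiner tree* problem. They gave a constant-factor approximation for metric edge costs and noted that their method extends to forests specified by 0/1 proper functions. A forest, however, is disconnected by the loss of one route, and important clients are usually promised several. We ask whether a constant factor is still achievable for such networks, however large and uneven the requirements are.

Throughout, $G=(V,E)$ is a complete graph, and $\delta(S)$ is the set of edges with exactly one end in $S\subseteq V$.

**Definition 1** *(Proper function).* A function $r:2^V\to\mathbb Z_{\ge0}$ is *proper* if $r(V)=0$, $r(S)=r(V\setminus S)$ for all $S$, and $r(A\cup B)\le\max\{r(A),r(B)\}$ for all disjoint $A,B$. A vector $x\in\mathbb R^E_{\ge0}$ *covers* $r$ if $x(\delta(S))\ge r(S)$ for all $S\subseteq V$. It covers $r$ *outside* $H$ if this holds for all $S\subseteq V\setminus H$.

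**Definition 2** *(Hub survivable network (HSN)).* We are given non-negative edge costs $c$ satisfying the triangle inequality, hub opening costs $f_v\ge0$, a discount $\lambda\in[0,1]$ and a proper function $r$. For a hub set $H\subseteq V$, let $c^H_e=\lambda c_e$ if both ends of $e$ are in $H$ (a *hub-level* edge), and $c^H_e=c_e$ otherwise (a *lower-level* edge). The HSN problem is to find $H$ and edge multiplicities $m\in\mathbb Z^E_{\ge0}$ covering $r$ that minimize $f(H)+c^H(m)$.

Here $c^H(m)=\sum_e c^H_em_e$, and we use $c(x)$ and $f(y)$ in the same way. The function $r$ is given by a value oracle. Its maximum $r_{\max}\ge1$ is attained at a singleton, and running times are polynomial in $\log r_{\max}$ and the size of the remaining input. Requiring $r_{st}$ edge-disjoint paths between each pair $s,t$ corresponds to $r(S)=\max_{s\in S,t\notin S}r_{st}$. As in Goemans and Bertsimas [2], a route may be operated several times, with each copy paid for.

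Without hubs, Jain's algorithm [3] has ratio 2. The reduction in [1] takes two copies of $G$ and joins the copies of each vertex $v$ by a vertical edge of cost $f_v$. For higher connectivity this charges a hub once for each path through it, and can lose a factor $r_{\max}$. For pairwise requirements one can instead give the vertical edges capacity $r_{\max}$. The result is an instance of capacitated network design with multiple copies, which has ratios $O(\log r_{\max})$ [4] and $O(\log P)$ for $P$ pairs [5]. Combined with doubling and splitting off edges, these give the best bounds for HSN that we can derive from the literature. That capacitated problem has no constant-factor approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\log\log\log n})$ [5], so a different approach is needed. Constant factors are known for median hub location [6,7] and for facility location combined with cable installation [8], but these models have no survivability requirements.

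We prove the following results.

1. In Section 2 we show that metric costs alone do not suffice. If some edges are already built and $\lambda=0$, the problem is as hard to approximate as set cover. This holds for a single pair, where the version without hubs is solvable in polynomial time.
2. In Sections 3 and 4 we give an 8-approximation algorithm for the HSN problem. The main step (Theorem 4.2) is a reduction to facility location in which the demands are generated by the *edges* of a fractional network. One demand vector serves all requirement values at once, which removes the logarithmic factor.
3. In Section 5 we extend the algorithm, still for metric costs with parallel edges. We obtain ratio 8 for many networks sharing their hubs, one hub set that is 10-approximate for every $\lambda$, and ratio 69 for any number of levels.

## 2. Hardness of hub augmentation

In this section we consider a requirement that is not proper, although Jain's algorithm handles it when there are no hubs.

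**Definition 3** *(Hub augmentation).* We are given $c,f,\lambda$ as in Definition 2, a multigraph $G_0$ on $V$, vertices $s,t$ and an integer $K$. The goal is to minimize $f(H)+c^H(m)$ so that $G_0$ together with the edges of $m$ contains $K$ edge-disjoint $s$–$t$ paths.

Without hubs this is a minimum-cost flow problem. We use the following form of the hardness of set cover.

**Theorem 2.1** *([10]). For some $\varepsilon>0$, it is NP-hard to approximate set cover with $p$ sets on a ground set $U$ within a factor $\varepsilon\ln(p+|U|)$.*

Our reduction is modeled on the hardness of source location, due to Sakashita, Makino and Fujishige [9].

**Reduction 1.** Let $S_1,\dots,S_p$ be the sets, and suppose that element $j\in U$ lies in $h_j\ge1$ of them. The vertices are $s$, $t$, a vertex $a_i$ for each set and a vertex $b_j$ for each element. The multigraph $G_0$ has $|S_i|$ edges $sa_i$, one edge $sb_j$, $h_j$ edges $b_jt$, and one edge $a_ib_j$ whenever $j\in S_i$. Let $K=|U|+\sum_i|S_i|$, the degree of $s$. Set $\lambda=0$ and $c_e=p$ for all $e\in E$. A hub costs 0 at $t$, 1 at each $a_i$, and $p$ elsewhere.

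**Theorem 2.2.** *An $\alpha$-approximation algorithm for hub augmentation with $\lambda=0$ and uniform edge costs gives an $\alpha$-approximation algorithm for set cover.*

**Proof.** Given a set cover of size $k$, open hubs at $t$ and at the corresponding vertices $a_i$. The multigraph $G_0$ has edge-disjoint paths $s,a_i,b_j,t$, one for each incidence $j\in S_i$. For each $j$, choose a set $S_i\ni j$ of the cover. Replace the path of this incidence by the two paths $s,b_j,t$ and $s,a_i,t$, using a new free copy of $a_it$. This gives $K$ paths at cost $k$.

Conversely, consider a solution of cost $k$. If $k\ge p$, take all the sets. Otherwise every bought edge is hub-level, and every hub is $t$ or some $a_i$. For $j\in U$ let $Z_j=\{s,b_j\}\cup\{a_i:j\in S_i\}$. The number of edges of $G_0$ leaving $Z_j$ is
$$\Big(K-1-\sum_{i:j\in S_i}|S_i|\Big)+\sum_{i:j\in S_i}(|S_i|-1)+h_j=K-1.$$
Hence a bought edge leaves $Z_j$, and some $a_i$ with $j\in S_i$ is a hub. The hubs therefore give a cover of size at most $k$. □

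**Corollary 2.3.** *For some $\varepsilon>0$, it is NP-hard to approximate hub augmentation with $\lambda=0$ within a factor $\varepsilon\ln|V|$.*

## 3. Networks on a fixed set of hubs

In this section we show that, once the hubs are fixed, it suffices to construct a fractional network. Its hub level may even pass through vertices that are not hubs. We rely on two known results.

**Theorem 3.1** *([11,3]). Let $r$ be proper. The following can be done in polynomial time.*

*(i) Given a rational $x\ge0$, find a set $S$ with $x(\delta(S))<r(S)$ if one exists.*

*(ii) Given non-negative edge costs, find an integer vector covering $r$ whose cost is at most twice that of any fractional vector covering $r$.*

In (ii), large multiplicities are handled by buying the integer part of an optimal fractional vector and applying iterative rounding to the remainder.

**Theorem 3.2** *([12]). In a multigraph with all degrees even, the edges at any vertex $v$ can be paired so that the following holds. Replacing each pair $av,vb$ by an edge $ab$, discarded if $a=b$, preserves the edge-connectivity between every two vertices other than $v$.*

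The next lemma uses the layered graph of [1]. Short-cutting is replaced by splitting off, as in [2]. We state it for any number of levels, although only $\ell=1$ is needed before Section 5.

**Lemma 3.3.** *Let $r$ be proper, let $V=H_0\supseteq H_1\supseteq\dots\supseteq H_\ell$, and let $g^0,\dots,g^\ell\in\mathbb Q^E_{\ge0}$. Suppose that $g^\ell$ covers $r$, and that the coordinatewise minimum of $g^{i-1}$ and $g^i$ covers $r$ outside $H_i$ for $1\le i\le\ell$. Then there are non-negative vectors $\bar g^0,\dots,\bar g^\ell$ whose sum covers $r$, such that $c(\bar g^i)\le c(g^i)$ and $\bar g^i$ uses only edges with both ends in $H_i$.*

**Proof.** Take copies $v^0=v,v^1,\dots,v^\ell$ of each vertex, and identify $v^i$ with $v$ when $v\in H_i$. Call the remaining copies *extra*. For each $uv\in E$ and each $i$, add an edge $u^iv^i$ of capacity $g^i_{uv}$, which belongs to *layer* $i$. Call this graph $\hat G$. We claim that
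$$\text{the cut of every vertex set $W$ of $\hat G$ has capacity at least } r(W\cap V).\tag{1}$$

For any $A,B\subseteq V$, the set $A$ is the disjoint union of $A\cap B$ and $A\setminus B$. The complement of $A\cap B$ is the disjoint union of $V\setminus B$ and $B\setminus A$. Hence
$$r(A)\le\max\{r(B),\,r(A\setminus B),\,r(B\setminus A)\}.\tag{2}$$
Let $A_i=\{v:v^i\in W\}$, so that the cut has capacity $\sum_i g^i(\delta(A_i))$. If $r(A_\ell)\ge r(A_0)$, the last term proves (1). Otherwise (2) gives an index $i$ and a set $S\in\{A_{i-1}\setminus A_i,\ A_i\setminus A_{i-1}\}$ with $r(S)\ge r(A_0)$. This set avoids $H_i$, and $\delta(S)\subseteq\delta(A_{i-1})\cup\delta(A_i)$. Layers $i-1$ and $i$ therefore contribute at least $r(S)$, which proves (1).

Scale the capacities to even integers, remove the extra vertices one at a time by Theorem 3.2, and scale back. An extra vertex meets edges of one layer only, and we place the new edges in that layer. By the triangle inequality, the $c$-cost of a layer does not increase. Let $\bar g^i$ be what remains of layer $i$. It uses only edges inside $H_i$, and $\bar g=\sum_i\bar g^i$ has the same pairwise edge-connectivities on $V$ as $\hat G$.

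Suppose that $\bar g(\delta(S))<k=r(S)$ for some $S$. Take a Gomory–Hu tree [13] of $\hat G$ and delete its edges of weight less than $k$. Two vertices of $V$ in one component have edge-connectivity at least $k$, so $S$ does not separate them. Thus $S$ is a disjoint union of sets $Z\cap V$ with $Z$ a component, and one of them has $r(Z\cap V)\ge k$. The complement of $Z$ is a disjoint union of sets $W$ cut off by deleted tree edges. Each has $r(W\cap V)<k$ by (1). Hence $r(Z\cap V)=r(V\setminus Z)<k$, a contradiction. □

**Corollary 3.4.** *Let $w,z\in\mathbb Q^E_{\ge0}$ be such that $w$ covers $r$ outside $H$ and $w+z$ covers $r$. Then Theorem 3.1(ii), applied with costs $c^H$, returns a vector $m$ with*
$$c^H(m)\le2(1+\lambda)c(w)+2\lambda c(z).$$

**Proof.** Apply Lemma 3.3 with $H_1=H$, $g^0=w$ and $g^1=w+z$. The resulting fractional cover has $c^H$-cost at most $c(w)+\lambda c(w+z)$. □

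## 4. Metric hub survivable network

In this section we choose the hubs by rounding a linear program.

**The relaxation.** Let $\mathcal K$ be the set of powers of $1.005$ in $[1,r_{\max}]$. We call a pair $x\in\mathbb Q^E_{\ge0}$, $y\in\mathbb Q^V_{\ge0}$ *admissible* if
$$x(\delta(S))+k\,y(S)\ge k\qquad\text{for all }k\in\mathcal K\text{ and all }S\text{ with }r(S)\ge k.\tag{3}$$
We restrict $k$ to $\mathcal K$ only to make separation efficient. The relaxation is
$$\min\{\,f(y)+c(x)+\lambda c(z):\ (x,y)\text{ admissible},\ z\ge0,\ x+z\text{ covers }r\,\}.\tag{LP}$$

**Lemma 4.1.** *The value of* (LP) *is at most the optimal HSN cost, and* (LP) *can be solved in polynomial time.*

**Proof.** Given a solution, let $y$ indicate its hubs, and let $x$ and $z$ be its lower-level and hub-level edges. If $S$ contains a hub, then (3) is immediate. Otherwise all edges leaving $S$ are lower-level, and (3) holds again.

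To separate (3) for a fixed $k$, give each $e\in E$ capacity $x_e/k$, and join a new vertex to each $v$ with capacity $y_v$. Consider the 0/1 function that equals 1 on a set $W$ exactly when $r(W\cap V)\ge k$. It is proper, and (3) says that these capacities cover it. Theorem 3.1(i) thus separates all the constraints, and the ellipsoid method applies. □

**From fractional hubs to demands.** The difficulty in (3) is that a fractional hub supplies capacity $ky_v$, which depends on the cut. We replace it by a fixed amount $D_v$ that $v$ will send to its nearest hub.

**Reduction 2.** Let $(x,y)$ be admissible with $y(V)\ge1/4$. Let $B(v,t)=\{u:c_{uv}\le t\}$, where $c_{vv}=0$, and define
$$q_v(t)=\max\{0,\ 1-4y(B(v,t))\},\qquad \rho_v=\int_0^\infty q_v(t)\,dt.$$
Thus $\rho_v$ is the least cost of assigning one unit at $v$ to facilities opened to the extent $4y$. Since $q_u\le1$ and $q_u(t+c_{uv})\le q_v(t)$, we have
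$$\rho_u\le\rho_v+c_{uv}.\tag{4}$$
Let each edge be *owned* by its end with the smaller value of $\rho$, breaking ties arbitrarily. Put $D_v=r_{\max}$ if $\rho_v=0$, and otherwise
$$D_v=\frac{1.45}{\rho_v}\sum_{e\text{ owned by }v}c_ex_e.$$
The facility location instance has opening costs $f$, distances $c$ and demands $D$.

By construction, these demands are cheap to serve fractionally:
$$\sum_vD_v\rho_v\le1.45\,c(x).\tag{5}$$
The next theorem shows that they are large enough for every cut.

**Theorem 4.2.** *In Reduction 2, $\;1.34\,x(\delta(A))+D(A)\ge r(A)$ for every $A\subseteq V$.*

The proof combines uncrossing, as in [14], with an integral over the radius of a ball, as in region growing [15].

**Proof.** We may assume that $r(A)\ge1$ and that $\rho_v>0$ for all $v\in A$. Let $k$ be the largest element of $\mathcal K$ with $k\le r(A)$, and let $\xi=x(\delta(A))/k$. Since $r(A)<1.005k$ and $1.34=\frac43\cdot1.005$, it suffices to show that
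$$D(A)\ge1.005\,k\,(1-\tfrac43\xi).\tag{6}$$
We may therefore also assume that $\xi<3/4$.

First we choose a center. Let $\psi(S)=x(\delta(S))+ky(S)$. We claim that some $s\in A$ satisfies
$$\psi(S)\ge k\qquad\text{whenever }s\in S\subseteq A.\tag{7}$$
Suppose not. Then $A$ is the union of a family of sets with $\psi<k$. Choose such a family with the smallest sum of sizes. Cut functions are posimodular and $y\ge0$, so
$$\psi(S\setminus T)+\psi(T\setminus S)\le\psi(S)+\psi(T).$$
If two members $S,T$ intersected, we could replace $S$ by $S\setminus T$ or $T$ by $T\setminus S$, and reduce the sum of sizes. Hence the family partitions $A$. Since $r$ is proper, some member $S$ has $r(S)\ge k$. This contradicts (3) and proves the claim.

Next we bound the capacity crossing each ball around $s$. Write $\rho=\rho_s$ and $q=q_s$, and let $\tau$ be the least $t$ with $q(t)=0$. Then $\tau\ge\rho>0$. Let $X(t)$ be the total $x$-value of the edges that have both ends in $A$ and exactly one end in $B(s,t)$. Applying (7) to $A\cap B(s,t)$ gives
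$$X(t)+\xi k+k\,y(B(s,t))\ge k.$$
For $t<\tau$ we have $y(B(s,t))=(1-q(t))/4$. Using $0\le q\le1$, we get
$$\frac{X(t)}k\ \ge\ \frac34-\xi+\frac{q(t)}4\ \ge\ \Big(1-\frac43\xi\Big)\frac{3+q(t)}4\ \ge\ \Big(1-\frac43\xi\Big)\frac{1+q(t)}2.\tag{8}$$

Now consider an edge $e=uv$ inside $A$, with $t_1=c_{su}\le c_{sv}=t_2$. It is counted in $X(t)$ exactly when $t_1\le t<t_2$. Its length is at least $t_2-t_1$. Its owner lies in $A$ and, by (4), has $\rho$-value at most $\rho_u\le\rho+t_1$. So $e$ contributes to $D(A)$ at least
$$1.45\,x_e\,\frac{t_2-t_1}{\rho+t_1}\ \ge\ 1.45\,x_e\int_{t_1}^{t_2}\frac{dt}{\rho+t}.$$
Summing over these edges and using (8), we obtain
$$D(A)\ge1.45\int_0^\tau\frac{X(t)}{\rho+t}\,dt\ge1.45\,k\Big(1-\frac43\xi\Big)J,\qquad\text{where } J=\int_0^\tau\frac{1+q(t)}{2}\cdot\frac{dt}{\rho+t}.$$

Both factors in $J$ are non-increasing, and $\int_0^\tau q=\rho$. With $\sigma=\tau/\rho\ge1$, Chebyshev's integral inequality gives
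$$J\ \ge\ \frac1\tau\cdot\frac{\tau+\rho}2\cdot\ln\Big(1+\frac\tau\rho\Big)=\frac{(1+\sigma)\ln(1+\sigma)}{2\sigma}\ \ge\ \ln2.$$
The last step holds because $(1+\sigma)\ln(1+\sigma)$ is convex and vanishes at 0, so its ratio to $\sigma$ is non-decreasing. Since $1.45\ln2>1.005$, inequality (6) follows. □

**Opening the hubs.** The facility location instance is rounded by the method of Chudak and Shmoys [16], with scaling as in [17]. We include a proof of the bound in the form we need. Let $c(v,H)=\min_{u\in H}c_{uv}$.

**Lemma 4.3.** *Let $y(V)\ge1/4$, and define $\rho$ as in Reduction 2. For any demands $d\ge0$, one can find in polynomial time a non-empty set $H$ with*
$$f(H)+\sum_vd_v\,c(v,H)\le8f(y)+1.28\sum_vd_v\rho_v.$$

**Proof.** Let $R_v$ be the least $t$ with $y(B(v,t))\ge1/8$. Scan the balls $B(v,R_v)$ by non-decreasing radius, and select each ball that is disjoint from those already selected. Put $p_u=y_u/y(B)$ if $u$ lies in a selected ball $B$, and $p_u=0$ otherwise. Then $p_u\le8y_u$.

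Open one hub in each selected ball according to $p$. In addition, open each vertex $u$ with probability $\min\{1,8y_u-p_u\}$. All these choices are independent. Then $\mathbb E f(H)\le8f(y)$, and any set $S$ contains no hub with probability at most $e^{-8y(S)}$.

Each ball $B(v,R_v)$ meets a selected ball of no larger radius, so $c(v,H)\le3R_v$ always holds. Let $\phi(a)=e^{-2(1-a)}$. Since $8y(B(v,t))\ge2(1-q_v(t))$,
$$\mathbb E\,c(v,H)\le\int_0^{3R_v}\phi(q_v(t))\,dt.$$
The function $\phi$ is convex. Checking the endpoints, with $e^{-1}+2e^{-2}<0.64$ and $1+2e^{-2}<1.28$, gives
$$\phi(a)\le1.28a-2e^{-2}\ \text{ on }[\tfrac12,1],\qquad \phi(a)\le1.28a+e^{-2}\ \text{ on }[0,1].$$
Use the first bound for $t<R_v$, where $q_v(t)>1/2$, and the second on $[R_v,3R_v]$. The constant terms cancel, so $\mathbb E\,c(v,H)\le1.28\rho_v$.

This proves the bound in expectation. After any of the choices are fixed, the probability that a ball contains no hub is still an explicit product. The method of conditional expectations therefore finds $H$ deterministically. □

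**Lemma 4.4.** *Given an admissible pair $(x,y)$, one can find in polynomial time a set $H$ and a rational vector $w\ge x$ that covers $r$ outside $H$, such that*
$$f(H)+\tfrac52c(w)\le8\big(f(y)+c(x)\big).$$

**Proof.** If $y(V)<1/4$, then (3) shows that $w=1.34x$ covers $r$, and we take $H=\emptyset$.

Otherwise apply Reduction 2, and then Lemma 4.3 with $d=\frac52D$. Obtain $w$ from $1.34x$ by adding, for each $v\notin H$, the amount $D_v$ to the edge from $v$ to a nearest hub. If $S$ avoids $H$, then $w(\delta(S))\ge1.34x(\delta(S))+D(S)\ge r(S)$ by Theorem 4.2. By (5),
$$f(H)+\tfrac52c(w)\le8f(y)+\tfrac52(1.34+1.28\cdot1.45)\,c(x)=8f(y)+7.99\,c(x).\qquad\square$$

We can now prove the main result.

**Theorem 4.5.** *There is a deterministic polynomial-time 8-approximation algorithm for the HSN problem (metric costs, proper requirements, parallel edges allowed). Its solution costs at most 8 times the value of* (LP).

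**Proof.** Let $(x,y,z)$ be optimal for (LP). If $\lambda>1/4$, open no hubs. Theorem 3.1(ii) gives a network of cost at most $2c(x+z)\le8(c(x)+\lambda c(z))$.

If $\lambda\le1/4$, take $H$ and $w$ from Lemma 4.4. Since $w\ge x$, the vector $w+z$ covers $r$. By Corollary 3.4, the total cost is at most
$$f(H)+\tfrac52c(w)+2\lambda c(z)\le8\big(f(y)+c(x)+\lambda c(z)\big).\qquad\square$$

## 5. Extensions

In this section we give three further applications of Theorem 4.2. As before, edge costs are metric, requirements are proper, and parallel edges are allowed.

**Shared hubs.** Hubs are long-term investments, while routes can change with demand. Suppose that we are given proper functions $r_1,\dots,r_N$ with weights $\pi_j\ge0$. We seek one hub set $H$ and integer vectors $m^j$ covering $r_j$ that minimize $f(H)+\sum_j\pi_jc^H(m^j)$.

**Theorem 5.1.** *The HSN problem with shared hubs has a polynomial-time 8-approximation algorithm.*

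**Proof.** Use (LP) with one vector $y$, separate vectors $x^j,z^j$ for each $r_j$, and objective $f(y)+\sum_j\pi_j(c(x^j)+\lambda c(z^j))$. If $y(V)<1/4$, take $H=\emptyset$ and $w^j=1.34x^j$. Otherwise Reduction 2 gives demands $D^j$ for each $j$, all with the same $\rho$, since $\rho$ depends only on $y$. Apply Lemma 4.3 once, with $d=\frac52\sum_j\pi_jD^j$, and form each $w^j$ as in Lemma 4.4. In both cases
$$f(H)+\tfrac52\sum_j\pi_jc(w^j)\le8\Big(f(y)+\sum_j\pi_jc(x^j)\Big).$$
Now build each network as in Theorem 4.5, opening no hubs if $\lambda>1/4$, and add the bounds with weights $\pi_j$. □

**Unknown discount.** Neither (3) nor Lemma 4.4 involves $\lambda$. The hubs can therefore be opened before the discount is known.

**Theorem 5.2.** *Given $c$, $f$ and $r$, one can find in polynomial time a set $H$ with the following property. For every $\lambda\in[0,1]$, Theorem 3.1(ii) completes $H$ to a 10-approximate HSN solution.*

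**Proof.** Apply Lemma 4.4 to an admissible pair minimizing $f(y)+c(x)$. Fix $\lambda$ and an optimal solution $(H^*,m^*)$. Let $F=f(H^*)$, and let $L$ and $C$ be the $c$-costs of its lower-level and hub-level edges. The optimum is $F+L+\lambda C$. By the proof of Lemma 4.1, $f(y)+c(x)\le F+L$.

If $\lambda\le1/4$, Corollary 3.4 with $z=m^*$ bounds our cost by $8(F+L)+2\lambda(L+C)$. If $\lambda>1/4$, comparing directly with $m^*$ bounds it by $f(H)+2(L+C)\le8F+10L+8\lambda C$. Both bounds are at most ten times the optimum. □

Some loss is unavoidable here, regardless of running time. Take two terminals at distance 1, each with hub cost $(\sqrt5-1)/4$. Opening both loses a factor $(1+\sqrt5)/2$ at $\lambda=1$, and any other choice loses at least this factor at $\lambda=0$.

**Many levels.** We are given discounts $1=\lambda_0\ge\dots\ge\lambda_\ell\ge0$ and costs $0=f_v^0\le\dots\le f_v^\ell$. Each vertex $v$ is assigned a level $j$ at cost $f_v^j$. The level of an edge $e$ is the smaller level $i$ of its ends, and each copy of $e$ costs $\lambda_ic_e$.

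We use *priority facility location*. In this problem a facility may be opened at one of several levels, and each client accepts only facilities of at least a given level.

**Theorem 5.3** *([18]). For metric priority facility location, one can find in polynomial time a solution that costs at most three times as much as any fractional solution.*

For completeness, this follows from the algorithm of Jain and Vazirani [19]. Run their dual ascent with one facility for each location and level, and choose the maximal conflict-free set of facilities greedily by decreasing level. A discarded facility then conflicts with an open one of at least its level. Its clients accept that facility, so the analysis in [19] applies unchanged.

**Theorem 5.4.** *The HSN problem with any number of levels has a polynomial-time 69-approximation algorithm.*

**Proof.** Keep level 0, and repeatedly keep the next level whose discount is at most half that of the last kept level. Lowering each vertex to the nearest kept level at or below its own at most doubles the cost. At this loss, assume that $\lambda_{i+1}\le\lambda_i/2$. Put $\lambda_{\ell+1}=0$ and $\mu_i=\lambda_i-\lambda_{i+1}$, so that $\lambda_i+\lambda_{i+1}\le3\mu_i$.

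Introduce variables $y_{v,j}\ge0$ for $1\le j\le\ell$, and let $y^i_v=\sum_{j>i}y_{v,j}$. Minimize $F+X$, where
$$F=\sum_{v,j}f_v^jy_{v,j},\qquad X=\sum_{i=0}^\ell\mu_ic(x^i),$$
subject to $(x^i,y^i)$ being admissible for $0\le i\le\ell$. This is a relaxation: let $y$ indicate the levels of a solution, and let $x^i$ consist of its edges of level at most $i$.

For each $i$ with $y^i(V)\ge1/4$, obtain $D^i$ from Reduction 2. Place at each $v$ a client of demand $6\mu_iD^i_v$ that accepts levels greater than $i$. By (5), the openings $4y_{v,j}$ give a fractional solution of cost at most $4F+8.7X$. Theorem 5.3 assigns levels to the vertices so that the opening and connection costs total at most $12F+26.1X$.

Let $H_i$ be the set of vertices of level at least $i$. Form $w^i$ from $x^i$, $D^i$ and $H_{i+1}$ as in Lemma 4.4, so that it covers $r$ outside $H_{i+1}$. If $y^i(V)<1/4$, and in particular for $i=\ell$, take $w^i=1.34x^i$, which covers $r$.

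Apply Lemma 3.3 with $g^0=w^0$ and $g^i=w^{i-1}+w^i$ for $i\ge1$. Theorem 3.1(ii) then gives a network of cost at most
$$2\sum_i(\lambda_i+\lambda_{i+1})c(w^i)\le6\sum_i\mu_ic(w^i).$$
The right-hand side equals $8.04X$ plus the connection cost above. The total cost is thus at most $12F+34.14X$, and $2\cdot34.14<69$. □

## 6. Conclusion

We showed that, for metric costs with parallel edges, hubs make network design only a constant factor harder to approximate for every proper requirement function. The constant is independent of the size of the requirements and of the number of levels. Corollary 2.3 shows that the assumption on the requirement function cannot simply be dropped.

We do not know whether a constant factor is possible when each edge may be bought only once. In that case the capacity of the hub level depends on the number of hubs, which (3) does not capture. Protecting the network against the failure of hubs, and determining the integrality gap of (LP), are also open.
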